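# The Worst-Case Size of a Model Screened by Quantile Partial Correlation

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Quantile partial correlation screening adjusts each predictor for its own set of at most $r$ other predictors, and retains it if the resulting correlation reaches a threshold $\delta$. We study the largest number of predictors that can be retained, over all distributions and conditioning sets, when the correlation matrix has a bounded condition number. Suppose that the predictors and fitted quantiles are bounded. Suppose also that, on a fixed interval containing the fits, the conditional distribution function has $s$ bounded derivatives and a density bounded away from zero. For fixed $r$, the number has exact order $\delta^{-2\max(1,r/s)}$. Under a Lipschitz density, the familiar bound $\delta^{-2}$ therefore survives two conditioning variables and fails with three. For $1\le r\le\delta^{-1/s}$, the logarithm of the number has order $r\log(1/\delta)$. The lower bounds use one relevant predictor and a nearly orthogonal design. For Gaussian data with condition number at most $K$ and $R^2\le1/2$, the logarithm has order $\sqrt K\log(1/\delta)\log r$, provided that $K\ge8$, $\delta\le1/K$ is small, and $r\ge K\log^2(1/\delta)$. Finally, we give well-conditioned Gaussian models in which the QPCS algorithm, with its recommended tuning, misses the only relevant predictor with probability tending to one.

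**KEYWORDS:** Bessel's inequality; False selection; Lower bound; Quantile partial correlation; Screening

## 1. Introduction

When predictors far outnumber observations, screening is used to shorten the list of candidates before a model is fitted. A screening method needs two guarantees: it must keep the relevant predictors, and the list it returns must be short.

For marginal screening (Fan and Lv 2008), the second guarantee rests on Bessel's inequality. If $\Sigma$ is the correlation matrix of the predictors, at most $\lambda_{\max}(\Sigma)/\delta^2$ of them can have absolute correlation $\delta$ or more with the response. Bounds of this type were obtained by Fan and Song (2010) for generalized linear models, by He, Wang, and Hong (2013) for quantile regression, and by Barut, Fan, and Verhasselt (2016) for screening given one common set of variables.

To cope with correlated predictors, other methods let the conditioning set change from one predictor to the next (Bühlmann, Kalisch, and Maathuis 2010; Cho and Fryzlewicz 2012). Ma, Li, and Tsai (2017), hereafter MLT, developed this approach for the quantile partial correlation (QPCOR) of Li, Li, and Tsai (2015). Their Proposition 1 bounds the size of the screened model by a power of the sample size $n$. It assumes that the absolute QPCORs sum to at most a power of $n$. The time series extension of Chen and Lee (2024, Assumption 3.8 and Proposition 3.2) makes the same assumption. Since this assumption is close to the conclusion, it is natural to ask whether an eigenvalue condition can replace it.

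Under the boundedness and density conditions of Section 3, we show that it can exactly when the conditioning sets have bounded size. With a Lipschitz density and sets of fixed size $r$, the worst-case model size has order $\delta^{-\max(2,r)}$. With sets that grow as a power of $n$, as MLT allow, the screened model can contain $\exp(n^c)$ irrelevant predictors. For Gaussian data with $R^2\le1/2$ and a fixed bound $K\ge8$ on the condition number, the corresponding worst case is $n^{\Theta(\log n)}$. These results concern the least favorable conditioning sets. We also show that the same mechanism can defeat MLT's algorithm when it chooses the sets from the data.

The closest work on least favorable controls concerns post-selection inference. Berk et al. (2013) and Bachoc, Blanchard, and Neuvial (2018) bound the largest noise in a $t$-statistic over submodels, whereas we count large population correlations. Like theirs, our first example contains one predictor that is equally correlated with many orthogonal ones. It also uses the classical fact that oscillating ridge functions contain large orthogonal families (Barron 1993). The Gaussian analysis uses Chebyshev approximation of an inverse matrix (Demko, Moss, and Smith 1984) and a tridiagonal chain of the kind found in Nesterov (2004).

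Section 2 gives the notation and the main example. Section 3 states the size bounds, Section 4 treats the screening algorithm, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Quantile Partial Correlation (QPCOR)

**Definitions.** Fix $\tau\in(0,1)$, and let $\psi_\tau(w)=\tau-I(w<0)$ and $\rho_\tau(w)=w\psi_\tau(w)$. The predictors $\mathbf X=(X_1,\dots,X_p)^T$ have mean zero, variance one, and correlation matrix $\Sigma$. The response $Y$ has a conditional density, and its conditional distribution function is $F(y\mid\mathbf x)$.

For $S\subset\{1,\dots,p\}$, let $\mathbf X_S$ consist of the constant 1 and the $X_k$ with $k\in S$. Let $\beta_S$ be a minimizer of $E\{\rho_\tau(Y-\mathbf X_S^T\beta)-\rho_\tau(Y)\}$. For $j\notin S$, let $\theta_{jS}$ and $\sigma^2_{jS}$ be the coefficient vector and residual variance in the least squares regression of $X_j$ on $\mathbf X_S$. The QPCOR is
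$$
q_j(S)=\frac{E\{\psi_\tau(Y-\mathbf X_S^T\beta_S)(X_j-\mathbf X_S^T\theta_{jS})\}}{\sqrt{\tau(1-\tau)}\,\sigma_{jS}}
=\frac{E[\{\tau-F(\mathbf X_S^T\beta_S\mid\mathbf X)\}X_j]}{\sqrt{\tau(1-\tau)}\,\sigma_{jS}}. \tag{1}
$$
The second equality uses the first-order condition for $\beta_S$. The sample version $\widehat q_j(S)$ replaces the expectations in the first expression, and in both regressions, by averages over $n$ independent observations. Given conditioning sets $S_j\not\ni j$ and a threshold $v_n$, the screened model is
$$
\widehat{\mathcal M}_{v_n}=\{j:|\widehat q_j(S_j)|\ge v_n\}.
$$
As in MLT, a predictor is irrelevant if its coefficient in the linear conditional $\tau$-quantile is zero.

**Example 1.** The residual in (1) is a nonlinear function of the fit. We use this to give each conditioning set its own orthogonal component of the residual.

Fix an integer $s\ge1$ and $0<\epsilon\le1/2$. Let $m$ be odd and $1\le k\le\sqrt m$. Let $Z_1,\dots,Z_m$ be independent uniform signs, and let $V\in\{-1,1\}$ satisfy $E(V\mid Z)=\epsilon\,\mathrm{sign}(\sum_lZ_l)$. Let $W$ be a uniform sign independent of $(V,Z)$. The predictors are
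$$
V,\qquad Z_1,\dots,Z_m,\qquad D_A=W\prod_{l\in A}Z_l\quad(A\subset\{1,\dots,m\},\ |A|=k).
$$
Their only nonzero correlations are $\mu=E(VZ_l)=\epsilon E|\sum_lZ_l|/m$. Hölder's inequality and $E(\sum_lZ_l)^4\le3m^2$ give $\epsilon/\sqrt{3m}\le\mu\le\epsilon/\sqrt m$. Hence the eigenvalues of $\Sigma$ lie in $[1-\epsilon,1+\epsilon]$.

Put $a=\min(\tau,1-\tau)/4$. Let $F_0$ be a smooth distribution function, with positive density and bounded derivatives, that equals $\tau+ay$ on $[-2,2]$. Let $\chi$ be smooth, supported in $(-1,1)$, and equal to 1 on $[-1/2,1/2]$. Since $W$ is a function of the predictors, we may define
$$
F(y\mid\mathbf X)=F_0(y-V)-\eta W\chi(y)\cos\frac{\pi(y-k\mu)}{2\mu},\qquad\eta=c_0\mu^s. \tag{2}
$$
Choose $c_0=c_0(\tau,s)>0$ so that the first $s$ derivatives of the last term are bounded by $a/2$. Then (2) is a distribution function whose density is positive, and at least $a/2$ on $[-1,1]$. Since $F(V\mid\mathbf X)=\tau$, the conditional $\tau$-quantile is $V$, and all other predictors are irrelevant.

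Let $u_A=\mu\sum_{l\in A}Z_l$, so that $|u_A|\le1/2$. If $i$ of these $k$ signs are negative, the cosine in (2) at $y=u_A$ equals $(-1)^i=\prod_{l\in A}Z_l$. Therefore
$$
\tau-F(u_A\mid\mathbf X)=a(V-u_A)+\eta D_A.
$$
The right side is orthogonal to 1 and to every $Z_l$ with $l\in A$. Thus $u_A$ is the quantile regression fit on these variables, and
$$
q_{D_A}(\{Z_l:l\in A\})=\frac{\eta}{\sqrt{\tau(1-\tau)}}\ge 2c_0\Big(\frac{\epsilon^2}{3m}\Big)^{s/2}
\quad\text{for all }\binom mk\text{ sets }A. \tag{3}
$$
We give $V$ and the $Z_l$ empty conditioning sets. Their fit is 0, and $q_V(\emptyset)\ge2a$ and $q_{Z_l}(\emptyset)\ge2a\mu$.

## 3. Theoretical Properties

Fix an integer $s\ge1$ and constants $K>1$, $M\ge1$, and $L\ge8/\min(\tau,1-\tau)$. We use three conditions.

- **(A1)** $\lambda_{\max}(\Sigma)/\lambda_{\min}(\Sigma)\le K$.
- **(A2)** For every $j$, $|X_j|\le M$ and $|\mathbf X_{S_j}^T\beta_{S_j}|\le M$ almost surely.
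- **(A3)** For every $\mathbf x$, on the interval $[-M,M]$, the function $F(\cdot\mid\mathbf x)$ and its first $s-1$ derivatives are $L$-Lipschitz, and the conditional density is at least $1/L$.

Condition (A2) is part of MLT's Condition (C2), and $s=2$ corresponds to their Lipschitz density. Condition (A1) and the uniform lower bound on the density strengthen their eigenvalue and positivity conditions. Some restriction on the whole of $\Sigma$ is unavoidable, since one could otherwise duplicate a predictor.

Let $N_s(\delta,r)$ be the supremum of
$$
\#\{j:|q_j(S_j)|\ge\delta\} \tag{4}
$$
over all $p$, all distributions, and all sets with $|S_j|\le r$ that satisfy (A1)–(A3).

**Theorem 1.** *For every fixed integer $r\ge0$, as $\delta\to0$,*
$$
N_s(\delta,r)\asymp\delta^{-2\max(1,\,r/s)},
$$
*with constants depending only on $r,s,\tau,K,M,L$.*

**Remark 1.** The marginal bound $\delta^{-2}$ remains valid if and only if $r\le s$. Each derivative of the conditional distribution function pays for one conditioning variable. On the event $\max_j|\widehat q_j(S_j)-q_j(S_j)|\le v_n/2$, we have $|\widehat{\mathcal M}_{v_n}|\le N_s(v_n/2,r)$. For $s=2$, fixed $r$, and $v_n\asymp n^{-\kappa}$, this gives the size bound $O(n^{\kappa\max(2,r)})$ under (A1)–(A3), with no summability assumption.

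We next let the conditioning sets grow.

**Theorem 2.** *There are positive constants $c,C,\delta_0$, depending only on $s,\tau,K,M,L$, such that for all $r\ge1$ and $\delta\le\delta_0$,*
$$
c\min(r,\delta^{-1/s})\log(1/\delta)\le\log N_s(\delta,r)\le Cr\log(r/\delta).
$$
*In particular, $\log N_s(\delta,r)\asymp r\log(1/\delta)$ uniformly over $1\le r\le\delta^{-1/s}$.*

When $\delta$ is a negative power of $n$, the two theorems show that the worst-case size is polynomial in $n$ if and only if $r$ stays bounded. Both lower bounds come from Example 1. The effect persists in the sample, for every polynomial growth rate that MLT permit.

**Theorem 3.** *Let $0<\kappa<1/2$, $0<\omega<\min(1-2\kappa,2\kappa)$, $r_n=\lfloor n^\omega\rfloor$, and $v_n\asymp r_n^{1/2}n^{-\kappa}$. There are linear quantile models and nonrandom sets with $|S_j|\le r_n$ that satisfy (A1)–(A3) with $s=2$ and have the following properties. Exactly one predictor is relevant, and its QPCOR is bounded away from zero. With probability tending to one,*
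$$
|\widehat{\mathcal M}_{v_n}|\ge\exp\{c\,n^{\min(\omega,\,(2\kappa-\omega)/4)}\log n\}
$$
*for a constant $c>0$.*

**Remark 2.** The summability assumption in MLT's Proposition 1 therefore cannot be replaced by (A1), however close $K$ is to 1. For $\omega\le2\kappa/5$, the exponent in Theorem 3 has the same order as the upper bound in Theorem 2. Deleting some of the $D_A$ gives examples in smaller dimension, in which every remaining $D_A$ is still retained.

Example 1 relies on nonlinearity. For jointly Gaussian data, a direct calculation gives
$$
q_j(S)=\zeta_\tau\,\mathrm{corr}(Y,X_j\mid\mathbf X_S),\qquad
\zeta_\tau=\frac{\phi(\Phi^{-1}(\tau))}{\sqrt{\tau(1-\tau)}}\le1, \tag{5}
$$
where $\phi$ and $\Phi$ are the standard normal density and distribution function. The question then concerns ordinary partial correlations. Let $N_G(\delta,r,K)$ be the supremum of (4) over sets with $|S_j|\le r$ and Gaussian laws that satisfy (A1) and $\mathrm{var}(Y\mid\mathbf X)\ge\mathrm{var}(Y)/2>0$.

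**Theorem 4.** *There are absolute constants $c,C>0$ and a constant $\delta_0(\tau)>0$ such that, if $K\ge8$, $\delta\le\min(\delta_0,1/K)$, and $r\ge K\log^2(1/\delta)$, then*
$$
c\sqrt K\log(1/\delta)\log r\le\log N_G(\delta,r,K)\le C\sqrt K\log(1/\delta)\log r.
$$

## 4. QPCOR and Selection

### 4.1. A Failure of the QPCS Algorithm

MLT's Algorithm 1, called QPCS, chooses the conditioning sets from the data. For each $j$, it ranks the other predictors by absolute sample correlation with $X_j$. It adds them in this order to a confounding set, until Fisher's tests at a fixed level $\alpha\in(0,1)$ find no remaining predictor partially correlated with $X_j$, or until the size reaches a cap $r$.

The algorithm then takes $d$ steps, each selecting the unselected index with the largest $|\widehat q_j(S_j)|$. Here $S_j$ is the union of the confounding set and the indices already selected, of which only the first $d^*$ are used. The recommended tuning is
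$$
r=\lfloor(n/\log n)^{1/2}\rfloor,\qquad d^*=\lceil2(n/\log n)^{1/2}\rceil,\qquad d=\lfloor n/\log n\rfloor. \tag{6}
$$
Quantile forward regression (QFR) is the same procedure without the confounding sets.

**Theorem 5.** *There is a sequence of Gaussian models $Y=X_1+\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $\mathbf X$ and $p\le n^2$, that satisfy (A1) for an absolute constant $K$ and have the following properties.*

*(i) $q_1(S)\ge\zeta_\tau/\sqrt{1+K}$ for every set $S\not\ni1$.*

*(ii) With probability tending to one, QFR selects $X_1$ at its first step, whereas QPCS with tuning (6) does not select $X_1$ at any of its $d$ steps.*

By (i), the signal is bounded away from zero under every conditioning set. The failure arises because $d$ irrelevant predictors receive still larger scores. No subsequent subset selection, including the extended BIC, can then recover $X_1$.

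### 4.2. Conditioning Sets With Limited Overlap

Our examples reuse the same controls for many predictors. Limiting this reuse restores a Bessel inequality for sets of any size.

**Proposition 1.** *Assume (A1)–(A3). Suppose that $S_j=B\cup T_j$ for all $j\notin B$, and that no index belongs to more than $\nu$ of the sets $T_j$. Then $\sum_{j\notin B}q_j(S_j)^2\le C(1+\nu)$, where $C$ depends only on $s,\tau,K,M,L$.*

For example, if $T_j\subset\{k:|\Sigma_{jk}|\ge t\}$, then one can take $\nu=K^2/t^2$.

## 5. Discussion

Once predictors have their own conditioning sets, the size of the screened model depends on the size and overlap of those sets and on the smoothness of the conditional distribution. The overlap in Proposition 1 can be read directly from the sets, so it offers a checkable alternative to summability under (A1)–(A3).

The bounds in Theorem 2 do not match when $r$ is much larger than $\delta^{-1/s}$, and we leave the order in that range open. The constants in Theorem 5 are also far from optimized. That theorem is asymptotic and does not conflict with the good performance of QPCS in MLT's simulations.

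## Appendix

We first prove four lemmas. Lemmas A.1–A.3 give the upper bounds, and Lemma A.4 transfers the examples to the sample. The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, $p$, or $\delta$. Under (A1), the eigenvalues of $\Sigma$ lie in $[1/K,K]$. Consequently $\sigma_{jS}^2\ge1/K$, and every square integrable $g$ satisfies
$$
\sum_j\{E(gX_j)\}^2\le K\,Eg^2. \tag{A.1}
$$

**A strongly convex criterion.** Assume (A1)–(A3). We extend $F(\cdot\mid\mathbf x)$ from $[-M,M]$ to an increasing function on $\mathbb R$ that satisfies the bounds in (A3) with a larger constant. For $s\le2$, continue it linearly. For $s\ge3$, continue $F'$ by its Taylor polynomial of degree $s-2$ at each endpoint, multiplying the nonconstant terms by a fixed smooth cutoff with short support.

Convolution with a narrow smooth kernel then gives a smooth function $\widetilde F$ with $\widetilde F'\ge c$ and $|\widetilde F^{(t)}|\le C$ for $1\le t\le s$. It satisfies $|\widetilde F-F|\le e_0$ on $[-M,M]$, where $e_0$ is arbitrarily small and does not affect $c$ or $C$. With $\bar{\mathbf X}=(1,\mathbf X^T)^T$ and $b\in\mathbb R^{p+1}$, define
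$$
R(b)=E\int_0^{\bar{\mathbf X}^Tb}\{\widetilde F(y\mid\mathbf X)-\tau\}\,dy,\qquad
g(b)=\tau-\widetilde F(\bar{\mathbf X}^Tb\mid\mathbf X).
$$
The Hessian of $R$ has eigenvalues in $[c,C]$ everywhere. Let $b^S$ minimize $R$ over vectors supported on the intercept and $S$, and put $c_j(S)=E\{g(b^S)X_j\}=-\partial_jR(b^S)$.

By (A2) and the first-order condition, the gradient of $R$ at $\beta_{S_j}$, restricted to the intercept and $S_j$, has norm at most $Ce_0$. Hence $\|b^{S_j}-\beta_{S_j}\|\le Ce_0$, and
$$
|q_j(S_j)|\le C|c_j(S_j)|+Ce_0. \tag{A.2}
$$
Since $p$ is finite and $e_0$ is arbitrary, it suffices to prove the upper bounds for $c_j(S_j)$ in place of $q_j(S_j)$.

**Lemma A.1.** *For all sets $B\subset S$, with $C$ independent of their sizes,*
$$
\sum_jc_j(B)^2\le C,\qquad
\|b^S-b^B\|+\max_j|c_j(S)-c_j(B)|\le C\Big\{\sum_{k\in S\setminus B}c_k(B)^2\Big\}^{1/2}.
$$

*Proof.* The map $b\mapsto g(b)$ is Lipschitz into $L_2$, and $g(0)$ is bounded. By (A.1) and strong convexity, $\|b^B\|\le C$. Thus $Eg(b^B)^2\le C$, and (A.1) gives the first claim. For $\Delta=b^S-b^B$, the first-order conditions give
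$$
c\|\Delta\|^2\le\Delta^T\{\nabla R(b^S)-\nabla R(b^B)\}=\sum_{k\in S\setminus B}c_k(B)\Delta_k.
$$
The Cauchy–Schwarz inequality and the Lipschitz property give the second claim. ∎

In the next two lemmas, $B$ is fixed with $|B|\le r$, the sets $T$ are disjoint from $B$, and constants may depend on $r$. Write $b=(z,x)$, where $z$ contains the intercept and the coordinates in $B$. Let $z(x)$ minimize $R(z,x)$, and set $\gamma_j(x)=E\{g(z(x),x)X_j\}$.

The partial derivatives of $\nabla_zR$ of orders $1,\dots,s$ are bounded, because the predictors are bounded. The matrix $\nabla_z^2R$ has dimension at most $r+1$ and a bounded inverse. Repeated differentiation of $\nabla_zR(z(x),x)=0$ therefore bounds all partial derivatives of $z(x)$ of orders $1,\dots,s$. The chain rule then bounds those of $g(z(x),x)$. By (A.1), for all $x$ and all indices $k_1,\dots,k_t$,
$$
\sum_j\{\partial_{k_1}\cdots\partial_{k_t}\gamma_j(x)\}^2\le C\quad(1\le t\le s),\qquad\sum_j\gamma_j(0)^2\le C. \tag{A.3}
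$$
Let $x^{(T)}$ be the $x$-part of $b^{B\cup T}$. It is supported on $T$, and $c_j(B\cup T)=\gamma_j(x^{(T)})$. Lemma A.1 gives
$$
|x_k^{(T)}|\le C\,|c_k(B\cup T\setminus\{k\})|\qquad(k\in T). \tag{A.4}
$$

**Lemma A.2.** *We have $\sum_j\max_{|T|\le s}c_j(B\cup T)^2\le C$.*

*Proof.* Let $w_t(j)=\max_{|T|\le t}|c_j(B\cup T)|$. We show that $\sum_jw_t(j)^2\le C$ by induction on $t\le s$. The case $t=0$ is Lemma A.1. For $|T|\le t$, (A.4) gives $|x_k^{(T)}|\le a_k:=Cw_{t-1}(k)$, and $\sum_ka_k^2\le C$ by induction.

The fundamental theorem of calculus, applied in each coordinate of $T$, gives the anchored decomposition (see Kuo et al. 2010)
$$
\gamma_j(x^{(T)})=\sum_{U\subset T}\int_0^{x_U^{(T)}}\partial_U\gamma_j(y)\,dy.
$$
Here $\partial_U=\prod_{k\in U}\partial_k$, the vector $y$ is supported on $U$, and the term for $U=\emptyset$ is $\gamma_j(0)$. Put $Q_U=\prod_{k\in U}[-a_k,a_k]$. By the Cauchy–Schwarz inequality,
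$$
w_t(j)^2\le2^t\sum_{|U|\le t}\mathrm{vol}(Q_U)\int_{Q_U}\{\partial_U\gamma_j(y)\}^2dy.
$$
Summing over $j$ and using (A.3), we obtain
$$
\sum_jw_t(j)^2\le C\sum_{|U|\le t}\prod_{k\in U}4a_k^2\le C\Big(1+4\sum_ka_k^2\Big)^t\le C.\qquad∎
$$

**Lemma A.3.** *For each $h>0$, there are numbers $v(j)\ge0$ with $\sum_jv(j)^2\le C$ such that*
$$
|c_j(B\cup T)|\le v(j)+Ch^s
$$
*for all $j$ and all $T\subset\{k:|c_k(B)|<h\}$ with $|T|\le r$. The constant does not depend on $h$.*

*Proof.* We construct numbers $v_t(j)$ that work for $|T|\le t$, starting from $v_0(j)=|c_j(B)|$. Let $|T|\le t$. Lemma A.1 gives $\|x^{(T)}\|\le Ch$. By (A.4) and induction, $|x_k^{(T)}|\le a_k+Ch^s$, where $a_k=Cv_{t-1}(k)$.

Obtain $y$ by truncating each $x_k^{(T)}$ to $[-a_k,a_k]$. Then $\|y\|\le Ch$ and $|\gamma_j(x^{(T)})-\gamma_j(y)|\le Ch^s$. By (A.3), $\gamma_j(y)$ is within $Ch^s$ of its Taylor polynomial of degree $s-1$ at zero. Since $y$ has at most $r$ nonzero coordinates, this polynomial has a bounded number of nonzero terms. Its square is therefore at most
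$$
v_t(j)^2:=C\sum_{i=0}^{s-1}\ \sum_{k_1,\dots,k_i\notin B}\{\partial_{k_1}\cdots\partial_{k_i}\gamma_j(0)\}^2a_{k_1}^2\cdots a_{k_i}^2,
$$
which does not depend on $T$. By (A.3), $\sum_jv_t(j)^2\le C\sum_{i<s}(\sum_ka_k^2)^i\le C$. Take $v=v_r$. ∎

**Lemma A.4.** *Let $r_n\ge1$ and $e_n=(r_n\log n/n)^{1/2}\to0$. Consider at most $\exp(Cr_n\log n)$ pairs $(j,S)$ with $|S|\le Cr_n$. Suppose that the following hold uniformly over these pairs.*

- *The vector $\xi=(\mathbf X_S^T,X_j)^T$ is sub-Gaussian, and $\lambda_{\min}(E\xi\xi^T)\ge c$.*
- *The density of $Y$ given $\mathbf X$ is bounded.*
- *The density of $Y-\mathbf X_S^T\beta_S$ given $\mathbf X_S$ is at least $c$ on $[-1/2,1/2]$.*

*Then $\max|\widehat q_j(S)-q_j(S)|=O_P(e_n)$, where the maximum is over the pairs.*

*Proof.* Let $E_n$ denote the sample average. Fix a pair and a unit vector $u$. Outside an event of probability $e^{-cn}$, we have $E_n(\xi^Tu)^2\le C$. By Sauer's lemma, the vector $\{\psi_\tau(Y_i-\xi_i^Tb)\}_{i\le n}$ takes at most $(n+1)^{Cr_n}$ values as $b$ varies. Symmetrization and Hoeffding's inequality give, for large $t$,
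$$
P\Big\{\sup_b|(E_n-E)\psi_\tau(Y-\xi^Tb)\xi^Tu|>te_n\Big\}\le C(n+1)^{Cr_n}e^{-ct^2r_n\log n}+Ce^{-cn}.
$$
Take a union bound over the pairs and over a $1/4$-net of unit vectors. Treat $E_n(\xi^Tu)^2$ in the same way, using Bernstein's inequality. With probability tending to one, all pairs then satisfy
$$
\sup_b\|(E_n-E)\psi_\tau(Y-\xi^Tb)\xi\|+\|(E_n-E)\xi\xi^T\|\le Ce_n. \tag{A.5}
$$
In particular, $\widehat\theta_{jS}$ and $\widehat\sigma_{jS}$ have errors $O(e_n)$.

Now let $U=\mathbf X_S^Tu$ for a unit vector $u$. For small $t>0$, the first-order condition and the density bound give
$$
-E\{\psi_\tau(Y-\mathbf X_S^T\beta_S-tU)U\}\ge ct\,E\{U^2I(t|U|\le1/2)\}\ge c't.
$$
Let $t$ be a large multiple of $e_n$. By (A.5), for every $u$, the sample check loss has a subgradient at $\beta_S+tu$ whose inner product with $u$ is positive. Convexity gives $\|\widehat\beta_S-\beta_S\|\le t$. Finally, $b\mapsto E\{\psi_\tau(Y-\xi^Tb)\xi\}$ is Lipschitz, because the conditional density is bounded. Combining these facts with (A.5) proves the claim. ∎

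**Proof of Theorem 1.** Let $\mathcal B_t(h)$ be the collection of sets $\{k_1,\dots,k_i\}$, with $0\le i\le t$, such that $|c_{k_l}(\{k_1,\dots,k_{l-1}\})|\ge h$ for every $l\le i$. Lemma A.1 leaves at most $C/h^2$ choices for each new index. Hence
$$
|\mathcal B_t(h)|\le(1+C/h^2)^t, \tag{A.6}
$$
with $C$ independent of $t$.

Choose $h\asymp\delta^{1/s}$ so that the remainder in Lemma A.3 is at most $\delta/2$. Given $S_j$, start with $B=\emptyset$. As long as $|S_j\setminus B|>s$ and some $k\in S_j\setminus B$ has $|c_k(B)|\ge h$, add such a $k$ to $B$. At termination, $B\in\mathcal B_{(r-s)_+}(h)$, and $T=S_j\setminus B$ is covered by Lemma A.2 or Lemma A.3.

For each $B$, these lemmas allow at most $C/\delta^2$ indices $j$ with $|c_j(B\cup T)|\ge\delta$ for some such $T$. By (A.2) and (A.6),
$$
N_s(\delta,r)\le C\delta^{-2}h^{-2(r-s)_+}\le C\delta^{-2\max(1,r/s)}.
$$

For the lower bound, use Example 1 with $(1+\epsilon)/(1-\epsilon)\le K$. It satisfies (A1)–(A3). Let $m$ be the largest odd integer below $c\delta^{-2/s}$, with $c$ small. Then (3) gives
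$$
N_s(\delta,r)\ge\binom mk\qquad\text{for }1\le k\le\min(r,\sqrt m). \tag{A.7}
$$
Taking $k=r$ settles the case $r>s$. For $r\le s$, take instead the largest odd $m$ below $c\delta^{-2}$, with $k=1$ and all conditioning sets empty. The $m$ predictors $Z_l$ then have QPCOR at least $2a\mu\ge\delta$. ∎

**Proof of Theorem 2.** Take $k=\min(r,\lfloor\sqrt m\rfloor)$ in (A.7). The lower bound follows from $\binom mk\ge(m/k)^k\ge m^{k/2}$.

For the upper bound, put $h=c\delta/\sqrt r$. Enlarge $B\subset S_j$ as before, but now continue until $|c_k(B)|<h$ for all $k\in S_j\setminus B$. Then $B\in\mathcal B_r(h)$. If $c$ is small, Lemma A.1 gives $|c_j(S_j)-c_j(B)|\le\delta/2$. Each $B$ accounts for at most $C/\delta^2$ indices, so
$$
N_s(\delta,r)\le C\delta^{-2}(1+Cr/\delta^2)^r,
$$
with $C$ independent of $r$. ∎

**Proof of Theorem 3.** Use the example from the preceding proof with $s=2$, $r=r_n$, and $\delta=2v_n$. Then $\log p=O(r_n\log n)$. For each $A$, the variables $D_A$ and $\{Z_l:l\in A\}$ are independent signs, so Lemma A.4 applies. Since $\kappa<1/2$, we have $e_n=o(v_n)$. Hence all the $D_A$ are retained with probability tending to one. The logarithm of their number is at least $c\min(r_n,v_n^{-1/2})\log n$, and $v_n^{-1/2}\asymp n^{(2\kappa-\omega)/4}$. ∎

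**Proof of Theorem 4.** *Upper bound.* Normalize $\mathrm{var}(Y)=1$ and put $f=\mathrm{cov}(\mathbf X,Y)$, so that $\|f\|^2\le K$. By (5), $|q_j(S)|\ge\delta$ implies
$$
|f_j-\Sigma_{jS}\Sigma_{SS}^{-1}f_S|\ge\delta_1:=\delta/\sqrt{2K}. \tag{A.8}
$$
Let $\ell=\lceil3\sqrt K\log(1/\delta)\rceil$, and let $\lambda_1,\dots,\lambda_\ell$ be the Chebyshev nodes of $[\lambda_{\min}(\Sigma),\lambda_{\max}(\Sigma)]$. The polynomial
$$
\prod_{i=1}^\ell(1-\lambda/\lambda_i)=\sum_{t=0}^\ell a_t\lambda^t
$$
is bounded in absolute value by $2e^{-2\ell/\sqrt K}\le2\delta^6$ on that interval. Its coefficients satisfy $a_0=1$ and $\sum_t|a_t|\le(1+K)^\ell$.

Let $I_S$ be the coordinate projection onto $S$. Replacing $\Sigma_{SS}^{-1}$ by $-\sum_{t\ge1}a_t\Sigma_{SS}^{t-1}$ changes the left side of (A.8) by at most $2K^{5/2}\delta^6\le\delta_1/2$. Thus every counted $j$ satisfies
$$
\sum_{t=0}^\ell|a_t|\,w_t(j)\ge\delta_1/2,\qquad w_t(j):=\max_{|S|\le r}|\{(\Sigma I_S)^tf\}_j|.
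$$
The Cauchy–Schwarz inequality gives $w_{t+1}(j)^2\le r\sum_k\Sigma_{jk}^2w_t(k)^2$. Since $\sum_j\Sigma_{jk}^2\le K^2$, it follows that $\|w_t\|\le(K\sqrt r)^t\sqrt K$. Therefore
$$
N_G(\delta,r,K)\le8K^2\delta^{-2}(4K^4r)^\ell.
$$
This gives the upper bound, because $K\le r$.

*Lower bound.* Let $m\ge2$ be a power of two. Let $H$ be an $m\times m$ orthogonal matrix with entries $\pm m^{-1/2}$, whose columns are indexed by $0,\dots,m-1$ and whose column 0 is positive. Every other column has $m/2$ positive entries.

Take a rooted tree of depth $\ell$ in which each nonleaf node $v$ has children $v1,\dots,v(m-1)$. Attach a coordinate $x_v$ to every node and a vector $y_v\in\mathbb R^m$ to every nonleaf node. With $\epsilon=8/K\le1$, let the predictors be centered Gaussian variables, one for each coordinate, whose covariance matrix has the quadratic form
$$
Q(x,y)=\sum_{v\text{ nonleaf}}\big\|y_v-H(x_v,x_{v1},\dots,x_{v(m-1)})^T\big\|^2+\epsilon(\|x\|^2+\|y\|^2).
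$$
The sum is at most $(\|y\|+\sqrt2\|x\|)^2$, so the eigenvalues lie in $[\epsilon,4]$. The variances are $1+\epsilon$ or $2+\epsilon$. Hence the correlation matrix has condition number at most $8/\epsilon=K$. Standardizing does not change partial correlations, so we keep the present scale. Let $Y$ be the root predictor plus independent $N(0,2)$ noise. Then $\mathrm{var}(Y)\le4=2\,\mathrm{var}(Y\mid\mathbf X)$.

Fix a leaf $w$ with path $v_0,\dots,v_\ell=w$, where $v_{t+1}$ is child number $i_t$ of $v_t$. Define
$$
S_w=\{x_{v_t}:0<t<\ell\}\cup\{y_{v_t,i}:0\le t<\ell,\ H_{i,i_t}>0\}, \tag{A.9}
$$
which has at most $\ell m$ elements. The conditional covariance matrix of the root and leaf predictors given $S_w$ is a Schur complement. Its quadratic form is found by minimizing $Q$ over the coordinates in $S_w$, with the root and leaf coordinates fixed and all others zero.

Write $z_t=x_{v_t}$. The vector subtracted from $y_{v_t}$ has entries $(z_t\pm z_{t+1})/\sqrt m$, and $y_{v_t,i}$ is free exactly where the sign is positive. Minimizing over the free $y$ coordinates leaves
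$$
\frac12\sum_{t<\ell}\Big\{(z_t-z_{t+1})^2+\frac{\epsilon}{1+\epsilon}(z_t+z_{t+1})^2\Big\}+\epsilon\sum_{t\le\ell}z_t^2.
$$
This form is tridiagonal, with off-diagonal entries $-1/\{2(1+\epsilon)\}$. Its interior stationarity equations are $z_{t-1}+z_{t+1}=2z_t\cosh\lambda$, where $\cosh\lambda=1+3\epsilon+\epsilon^2$. In particular, $\lambda\le8/\sqrt K$ and $\sinh\lambda\ge\sqrt{6\epsilon}$. The solution with $z_0=1$ and $z_\ell=0$ has $z_{\ell-1}=\sinh\lambda/\sinh(\ell\lambda)$. Hence the conditional covariance of $Y$ and the leaf predictor has absolute value
$$
\frac{\sinh\lambda}{2(1+\epsilon)\sinh(\ell\lambda)}\ge\sqrt{12/K}\,e^{-8\ell/\sqrt K}.
$$
The two conditional variances are at most 4 and 2, so $|q_w(S_w)|\ge\zeta_\tau K^{-1/2}e^{-8\ell/\sqrt K}$.

Take $\ell=\lfloor\sqrt K\log(1/\delta)/32\rfloor$. If $\delta_0$ is small, then $\ell\ge1$ and $|q_w(S_w)|\ge\zeta_\tau\delta^{3/4}\ge\delta$. Let $m$ be the largest power of two not exceeding $r/\ell$. Since $\ell\le\sqrt r/32$, we have $m-1\ge\sqrt r$. The tree therefore has at least $r^{\ell/2}$ leaves, and all of them are counted. ∎

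**Proof of Theorem 5.** We build a model with suitable partial correlations, and then perturb it so that QPCS chooses the required confounding sets.

*Step 1: the unperturbed model.* Use the preceding tree with depth 3, choosing $m$ so that $d\le(m-1)^3\le Cd$. Then $m\asymp r^{2/3}$, and $|S_w|\le2m$ in (A.9). We now let $x_v$ and $y_{v,i}$ denote predictors, which we call core predictors. The root is $X_1$. Add one decoy predictor $D_w$ for each leaf $w$. Let $G$ be the symmetric matrix whose only nonzero entries, up to symmetry, are
$$
G(y_{v,i},x_v)=H_{i0},\qquad G(y_{v,i},x_{vk})=H_{ik},\qquad G(D_w,x_w)=1.
$$
Then $\|G\|\le\sqrt2+1<3$. Give the core predictors and decoys the covariance matrix $I+\eta G$, where $\eta=2^{-5}3^{-8}$, and put $\epsilon=\eta^7/100$. Add three further kinds of predictor:

- a twin $V+\epsilon\xi_V$ of each core predictor $V$, where the $\xi_V$ are independent standard normal variables;
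- $r$ independent standard normal fillers for each decoy;
- $n$ independent standard normal noise predictors.

Thus $p=O(r^3+n)\le n^2$ for large $n$.

*Step 2: partial correlations with $Y$.* These are zero for fillers and noise predictors, and for a twin whose original is in the conditioning set.

Suppose that a core predictor $V$ is conditioned on its twin and on a further set $S$. Put $v=\mathrm{var}(V\mid\mathbf X_S)\ge1/2$ and $u=\mathrm{cov}(Y,V\mid\mathbf X_S)$, so that $u^2\le2v$. Conditioning on the twin multiplies both by $\epsilon^2/(v+\epsilon^2)$. Every conditional variance of $Y$ is at least 1. The absolute partial correlation is therefore at most $|u|\epsilon/\sqrt{v(v+\epsilon^2)}\le2\epsilon$.

Next condition $D_w$ on $S_w^+=S_w\cup\{x_w\}$, the twins of these predictors, any fillers, and any other decoys. The twins and fillers can be dropped without effect. If $S$ is the remaining set, the Neumann series gives
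$$
\mathrm{cov}(Y,D_w\mid\mathbf X_S)=-\sum_{t\ge1}(-\eta)^t\{G(I_SG)^{t-1}\}(X_1,D_w).
$$
In the graph of $G$, the distance from $X_1$ to $D_w$ is 7, so the terms with $t<7$ vanish. Along the shortest walks, each of the three levels contributes $\sum_{i:H_{ik}>0}H_{i0}H_{ik}=1/2$. The term with $t=7$ thus equals $\eta^7/8$. The later terms total at most $2(3\eta)^8=\eta^7/16$ in absolute value. Hence the partial correlation is at least $\eta^7/(16\sqrt2)>4\epsilon$.

*Step 3: the perturbation.* Let $\rho_n=C_0(\log n/n)^{1/2}\asymp1/r$, where $C_0$ is a large absolute constant. Define a matrix $P$ with one row for each decoy and one column for each core predictor or filler. Row $w$ has entries $\pm\rho_n$ on $S_w$, entries $\rho_n/2$ on its own fillers, and zeros elsewhere.

The signs can be chosen so that $\|P\|=O(1)$. Indeed, the filler part has norm $\sqrt r\rho_n/2=o(1)$. For the core part $P_1$, the diagonal entries of $P_1^TP_1$ are at most $m^3\rho_n^2=O(1)$. With independent uniform signs, the off-diagonal part has expected squared Frobenius norm at most $m^3(2m)^2\rho_n^4=o(1)$.

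Add $P$ to the corresponding cross-covariance block, and add $4PP^T$ to the covariance block of the decoys. The quadratic form changes by $2u^TPz+4\|P^Tu\|^2\ge-\|z\|^2/4$. Leaving out the twins, the eigenvalues therefore lie in $[1/2,C]$. Form the twins as before and standardize all predictors, noting that the decoy variances were $1+o(1)$. Since $\epsilon$ is fixed, (A1) holds with an absolute constant $K$. This is the final model.

On any set of $O(r)$ predictors, the perturbation has squared Frobenius norm
$$
O(rm\rho_n^2+r\rho_n^2+r^2m^2\rho_n^4+r^3\rho_n^4)=o(1).
$$
The covariance matrices involved have eigenvalues bounded away from zero and infinity. Hence the conclusions of Step 2 hold up to $o(1)$, uniformly over $|S|\le r+d^*$. Lemma A.4 also gives $\widehat q_j(S)=q_j(S)+o_P(1)$ uniformly over all such pairs $(j,S)$.

*Step 4: the confounding sets.* Fix $j$ and $S$ with $|S|\le r$, and condition on their data columns. The tests for the noise predictors outside $S\cup\{j\}$ are then independent, and each rejects with probability $\alpha+o(1)$. For large $n$, the probability that none rejects is at most $(1-\alpha/2)^{n-r-1}$. There are only $e^{o(n)}$ pairs $(j,S)$. With probability tending to one, every confounding set therefore has size $r$.

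If $C_0$ is large, then with probability tending to one all sample correlations are within $\rho_n/10$ of their population values. On this event, every core predictor and its twin rank each other first. The absolute population correlations of $D_w$ are:

- at least $0.95\rho_n$ with the members of $S_w^+$ and their twins;
- $(1/2+o(1))\rho_n$ with its own fillers;
- $O(m\rho_n^2)=o(\rho_n)$ with all other predictors.

Since $2|S_w^+|\le r$ for large $n$, the confounding set of $D_w$ consists of $S_w^+$, the corresponding twins, and some of its own fillers.

*Step 5: conclusion.* Suppose that QPCS has so far selected only decoys. By (5) and Steps 2–4, every unselected decoy has score at least $4\epsilon\zeta_\tau-o_P(1)$. Every other unselected predictor has score at most $2\epsilon\zeta_\tau+o_P(1)$. The error terms are uniform over all steps, and there are at least $d$ decoys. By induction, with probability tending to one all $d$ selections are decoys.

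For $S\not\ni1$, put $v=\mathrm{var}(X_1\mid\mathbf X_S)\ge1/K$. Then $q_1(S)=\zeta_\tau\sqrt{v/(1+v)}$, which proves (i). Finally, $q_j(\emptyset)=\Sigma_{1j}\,q_1(\emptyset)$, and (A1) keeps $|\Sigma_{1j}|$ bounded away from 1 for $j\ne1$. Hence QFR selects $X_1$ first with probability tending to one. ∎

**Proof of Proposition 1.** Lemma A.1 gives $c_j(S_j)^2\le2c_j(B)^2+C\sum_{k\in T_j}c_k(B)^2$. Summing over $j$ bounds the total by $(2+C\nu)\sum_kc_k(B)^2\le C(1+\nu)$. Apply (A.2) and let $e_0\to0$. ∎
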